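\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\hX}{\hat X}

\title{A Short Convergence Proof for Path-Dependent NJ-ODEs\\
with Noisy and Dependent Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{Path-Dependent Neural Jump ODE (PD-NJ-ODE)} forecasts a stochastic process from partial measurements taken at random times. \citet{AHKT} showed that the trained model converges to the conditional expectation, even if the measurements are noisy and their schedule depends on earlier measurements. Existing proofs for NJ-ODEs fit the networks to the conditional expectation and its time derivative. We fit them to bounded smooth test functions instead, and use that these are dense in $L^2$. This yields a short, self-contained proof of the full theorem, for the original and the noise-adapted loss at once. It needs no estimates on exceptional events and no approximation theorem for signatures. It also shows that all continuity, differentiability and growth assumptions on the conditional expectation can be dropped.
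\end{abstract}

\section{Introduction}

The best mean-square forecast of a process $X$ from its past observations is the conditional expectation $\hX$. The Neural Jump ODE (NJ-ODE) of \citet{HKT} learns this forecast from irregularly sampled paths of a diffusion. \citet{KNT} added the signature of the observations as an input, and the resulting PD-NJ-ODE handles non-Markovian processes and missing coordinates. The main theorem of \citet[Theorem~C.3]{AHKT} extends its convergence guarantee to noisy observations whose times and masks may depend on the process. In this work we give a simpler proof of that theorem.

The laborious step is to show that the model can get close to $\hX$ at all. \citet{AHKT} write $\hX$ as a function $F$ of time and of the observed path. They approximate $F$ and $\partial_tF$ on compact sets of paths of bounded variation, first by functions of the signature and then by networks. It remains to control the error on four exceptional events, where the process is large, the noise is large, there are many observations, or two observations are close. This is delicate because the bound on the networks grows with the compact set.

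We never differentiate $F$. The loss evaluates the model only just before and at the observation times, so it is continuous in the $L^2$-norm of a single finite measure. It therefore suffices to reproduce a dense set of functions, and we may choose these to be bounded with a bounded time derivative. For such a function one fixed bound on the networks works at every accuracy, and dominated convergence replaces all error estimates.

\subsection{Related Work}

The approximation of $F$ and $\partial_tF$ by the jump and the drift network goes back to \citet{HKT} and \citet{KNT}. \citet{HKST} weaken the growth conditions. Their model has further inputs, and their proof corrects the approximating networks by additional ones. The closest work to ours is \citet{KLT}, who already use $L^p$-approximation to remove the continuity assumptions. They study a different, function-valued model, which remembers the past through its recurrent state instead of the signature. They still assume that $F$ is the time integral of a square-integrable generalised derivative. Their setting has noiseless, independent observations, with a remark that the extensions of \citet{AHKT} can be included. Our argument applies to the unchanged PD-NJ-ODE and needs neither a derivative of $F$ nor an encoding of the past in the latent state.

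Several ingredients are borrowed. Recovering a time-augmented path from its integrals against powers of time is a standard argument, see e.g.\ \citet{CGS}. Stone--Weierstrass arguments for bounded signature features appear in \citet{CO}, and \citet{BPS} use them to obtain $L^p$-density. Lemmas~\ref{lem:hatX} and~\ref{lem:loss} are a condensed form of the projection argument of \citet[Section~4.3 and Lemma~C.4]{AHKT}, which we prove in full. As in \citet{HKT}, the empirical loss is handled by a uniform law of large numbers. Our contribution is the route through test functions in Proposition~\ref{prop:dense}.

\subsection{Outline of the Work}

Section~\ref{sec:recall} fixes the notation and the model. Section~\ref{sec:main} contains the assumptions, the theorem and its complete proof. Two by-products of the proof are noted in Section~\ref{sec:implications}.

\section{Recall: the PD-NJ-ODE}\label{sec:recall}

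The objects below are those of \citet{AHKT}. We only describe them through the finite list of past observations, which is easier to work with than its interpolating path.

\subsection{Observations and Available Information}

Let $X=(X_t)_{t\in[0,T]}$ be a c\`adl\`ag process in $\R^d$. It is observed at random times $0=t_0<t_1<\dots<t_n\le T$, where $n\ge1$ is a random integer. We put $t_k:=\infty$ for $k>n$ and $K:=\sup\{k:\P(n\ge k)>0\}$. At time $t_k$ we see a mask $M_k\in\{0,1\}^d\setminus\{0\}$ and the coordinate-wise product $M_k\odot O_k$, where
\[
O_k:=X_{t_k}+\epsilon_k
\]
and $\epsilon_k$ is the noise. The first mask is $M_0=(1,\dots,1)$.

A \emph{record of length $k$} is a list $r=(s_i,v_i,o_i)_{0\le i\le k}$ of times $0=s_0<\dots<s_k\le T$, masks $v_i$ as above and values $o_i=v_i\odot o_i\in\R^d$. The records with given length and masks form a $\sigma$-compact subset of a Euclidean space. The space $\cR$ of all records is the countable disjoint union of these sets, so it is metrisable and $\sigma$-compact. Let
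\[
R_k:=(t_i,M_i,M_i\odot O_i)_{0\le i\le k\wedge n},\qquad R(t):=R_k\quad\text{for }t_k\le t<t_{k+1}.
\]
The available information is described by
\[
\A_t:=\sigma(R(t)),\qquad \A_{t_k}:=\sigma(R_k),\qquad \A_{t_k-}:=\sigma(R_{k-1},t_k).
\]
We write $\D$ for the set of c\`adl\`ag $(\A_t)$-adapted processes in $\R^d$. The target $\hX$ is the c\`adl\`ag version of $\E[X_t\mid\A_t]$, which exists by Lemma~\ref{lem:hatX}. With $|\cdot|$ the Euclidean norm, processes are compared by
\[
d_k(Z,Z'):=\E\big[\,|Z_{t_k-}-Z'_{t_k-}|\;\big|\;n\ge k\big],\qquad 1\le k\le K,
\]
and they are called \emph{indistinguishable} if all these distances vanish.

\subsection{Model and Objective Functions}

A record $r$ of length $k$ defines a continuous path $w^r:[0,T]\to\R^{2d+1}$. For $j\le d$, the coordinate $w^r_j(s_i)$ is the latest observed value of coordinate $j$ at time $s_i$, and $w^r_{d+j}(s_i)=\sum_{l\le i}v_{l,j}$ counts its observations. These $2d$ coordinates are linear between consecutive $s_i$ and constant after $s_k$. The last coordinate is time, $w^r_{2d+1}(s)=s$. The truncated signature $\pi_m(w)$ consists of $1$ and the iterated integrals
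\[
\int_{0<u_1<\dots<u_l<T}dw_{j_1}(u_1)\cdots dw_{j_l}(u_l),\qquad 1\le l\le m,\quad j_1,\dots,j_l\le 2d+1 .
\]
With $S(r):=(\pi_m(w^r),o_0)$, the PD-NJ-ODE is
\begin{equation}\label{eq:model}
\begin{aligned}
H_0&=\rho(0,0,\pi_m(0),O_0), &
H_{t_k}&=\rho(H_{t_k-},t_k,S(R_k))\quad(1\le k\le n),\\
Y^\theta_t&=g(H_t), &
H_t&=H_{t_k}+\int_{t_k}^t f(H_s,s,t_k,S(R_k))\,ds\quad(t_k\le t<t_{k+1}).
\end{aligned}
\end{equation}
Here $f=\Gamma_{\gamma_1}\circ\tilde f$ and $\rho=\Gamma_{\gamma_2}\circ\tilde\rho$, where $\Gamma_\gamma$ is the projection onto the closed ball of radius $\gamma\ge0$ around the origin. The maps $\tilde f,\tilde\rho,g$ belong to a class of feedforward networks with Lipschitz activations. As in \citet{AHKT}, this class contains the identity and is \emph{universal}: every continuous map between Euclidean spaces is a locally uniform limit of networks \citep[cf.][Theorem~2]{Hornik}. We note that
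\begin{equation}\label{eq:bound}
|H_t|\le\gamma_2+T\gamma_1 .
\end{equation}

The parameter $\theta\in\Theta$ collects the architecture, the signature level, the weights and $\gamma_1,\gamma_2$. The dimension of $H$ may be free or fixed to $d$. In $\Theta_m$, the widths, depths, signature level, weight norms and $\gamma_i$ are at most $m$. Thus $\Theta_m$ is a finite disjoint union of compact sets, one per architecture, and $\Theta_m\uparrow\Theta$. We only consider $m$ with $\Theta_m\neq\emptyset$.

For $\kappa\in\{0,1\}$ and $Z\in\D$ we set
\[
L(Z):=\frac1n\sum_{k=1}^n\Big(|M_k\odot(O_k-Z_{t_k-})|+\kappa\,|M_k\odot(O_k-Z_{t_k})|\Big)^2,
\]
as well as $\Psi(Z):=\E[L(Z)]$ and $\Phi(\theta):=\Psi(Y^\theta)$. The case $\kappa=0$ is the \emph{noise-adapted} loss and $\kappa=1$ is the \emph{original} loss. The empirical loss $\hat\Phi_N(\theta)$ is the average of $L(Y^\theta)$ over the first $N$ of a sequence of i.i.d.\ copies of the data. For a trained parameter, $\Phi$ and $d_k$ are computed with that parameter held fixed, i.e., on independent test data.

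\section{Convergence with Noisy and Dependent Observations}\label{sec:main}

\subsection{Setting}

\begin{assumption}\label{ass}
The following hold, where $k$ ranges over $1\le k\le K$.
\begin{enumerate}[label=(\roman*)]
\item\label{a:int} $\E[\sup_t|X_t|^2]<\infty$ and $\E[n]<\infty$.
\item\label{a:noise} The sequence $(\epsilon_i)$ is i.i.d., centred, square-integrable and independent of $(X,n,(t_i),(M_i))$.
\item\label{a:jump} $X_{t_k}=X_{t_k-}$ a.s.\ on $\{n\ge k\}$.
\item\label{a:time} $X$ and $t_k$ are conditionally independent given $\A_{t_{k-1}}$.
\item\label{a:mask} $X_{t_k-}\1_{\{n\ge k\}}$ and $(n,M_k)$ are conditionally independent given $\A_{t_k-}$.
\item\label{a:pos} There is $\eta_k>0$ with $\P(M_{k,j}=1\mid n,\A_{t_k-})\ge\eta_k$ on $\{n\ge k\}$ for all $j\le d$.
\end{enumerate}
\end{assumption}

This is Assumption~C.1 of \citet{AHKT} without its items (ii) and (iv), which concern the gaps between observations and the regularity of $\hX$, and with weaker moment conditions. For $\epsilon\equiv0$ it is likewise implied by their Assumption~4.1.

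\subsection{Convergence Theorem}

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, and let $\kappa=0$, or $\kappa=1$ and $\epsilon\equiv0$. Then $\Phi$ and $\hat\Phi_N$ attain their minima on $\Theta_m$. For any minimisers $\theta_m$ and $\theta_{m,N}$, respectively, and all $1\le k\le K$, the following hold.
\begin{enumerate}[label=(\alph*)]
\item $\hX$ minimises $\Psi$ over $\D$, and every minimiser is indistinguishable from $\hX$.
\item As $m\to\infty$, $\Phi(\theta_m)\to\Psi(\hX)$ and $d_k(Y^{\theta_m},\hX)\to0$.
\item For each $m$, almost surely as $N\to\infty$, $\hat\Phi_N\to\Phi$ uniformly on $\Theta_m$, and both $\Phi(\theta_{m,N})$ and $\hat\Phi_N(\theta_{m,N})$ tend to $\Phi(\theta_m)$.
\item There is a deterministic increasing sequence $(N_m)$ such that, almost surely, $\Phi(\theta_{m,N_m})\to\Psi(\hX)$ and $d_k(Y^{\theta_{m,N_m}},\hX)\to0$.
\end{enumerate}
\end{theorem}

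\begin{rem}
The case $\kappa=0$ contains Theorem~C.3 of \citet{AHKT}, and the case $\kappa=1$ contains their Theorem~4.3. In both, $(N_m)$ is allowed to be random. Their Theorems~2.7 and~3.3 on independent observations follow too, when the independence of $M_k$ is understood as joint independence from $n$, the times and the earlier masks, so that \ref{a:pos} holds. Some such reading is necessary: if $d=2$ and $M_2=M_1$ is uniform on $\{(1,0),(0,1)\}$, the minimiser in (a) is not unique.
\end{rem}

We use one norm throughout. For a sequence $U=(U_k)_{k\ge1}$ of random vectors, let
\[
\|U\|^2:=\E\Big[\frac1n\sum_{k=1}^n|U_k|^2\Big].
\]
A process $Z$ gives the sequences $Z^-_k:=Z_{t_k-}$ and $Z^+_k:=Z_{t_k}$. Similarly, a function $G$ on $\cE:=[0,T]\times\cR$ gives $G^-_k:=G(t_k,R_{k-1})$ and $G^+_k:=G(t_k,R_k)$.

The core of the proof is the following approximation result. It does not use Assumption~\ref{ass}.

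\begin{prop}\label{prop:dense}
If $G:\cE\to\R^d$ is Borel and $\|G^-\|+\|G^+\|<\infty$, then
\begin{equation}\label{eq:reach}
\inf_{\theta\in\Theta}\Big(\|(Y^\theta)^--G^-\|+\|(Y^\theta)^+-G^+\|\Big)=0 .
\end{equation}
\end{prop}

\begin{proof}
The measure $\mu:=\E\big[\frac1n\sum_{k=1}^n(\delta_{(t_k,R_{k-1})}+\delta_{(t_k,R_k)})\big]$ on $\cE$ has mass $2$, and $\int|G|^2d\mu=\|G^-\|^2+\|G^+\|^2$. Hence the functions satisfying \eqref{eq:reach} form a closed subset of $L^2(\mu;\R^d)$, and it suffices to find a dense set of them.

The \emph{features} of a record $r$ are the coordinates of $o_0$ and the moments
\begin{equation}\label{eq:moments}
\int_0^T\frac{s^a}{a!}\,dw^r_j(s),\qquad a=0,1,2,\dots,\quad j\le 2d .
\end{equation}
Each moment is a signature entry, obtained by integrating $a$ times against time and then against $w^r_j$. It is continuous in $r$, being the sum over $i$ of $w^r_j(s_i)-w^r_j(s_{i-1})$ times the mean of $s^a/a!$ over $[s_{i-1},s_i]$. A \emph{test function} is a function
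\[
G(t,r)=\phi(t,z(r)),
\]
where $z(r)$ is a finite list of features and $\phi\in C_b^1$, i.e., $\phi$ is bounded with bounded continuous first derivatives.

\medskip\noindent\emph{Step 1: test functions satisfy \eqref{eq:reach}.}
Fix a signature level so large that $z(r)=PS(r)$ for a coordinate projection $P$. The moments of $R_0$ vanish, so the input of $H_0$ also satisfies $P(\pi_m(0),O_0)=z(R_0)$. Let $H$ have dimension $d$ and let $g$ be the identity. By universality there are networks with
\[
\tilde\rho_\ell(h,t,S)\to\phi(t,PS),\qquad \tilde f_\ell(h,t,s,S)\to\partial_t\phi(t,PS)\qquad(\ell\to\infty)
\]
locally uniformly. Take $\gamma_1=\gamma_2=\gamma>\sup|\phi|+\sup|\partial_t\phi|$, the same for all $\ell$. Since $\Gamma_\gamma$ is $1$-Lipschitz and fixes both limits, the clipped networks converge in the same way. By \eqref{eq:bound}, the outputs $Y^\ell$ are bounded by $\gamma(1+T)$. For a fixed outcome, all network inputs therefore stay in one compact set, and \eqref{eq:model} gives
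\[
Y^\ell_t\longrightarrow\phi(t_k,z(R_k))+\int_{t_k}^t\partial_t\phi(s,z(R_k))\,ds=G(t,R_k)
\]
uniformly in $t\in[t_k,t_{k+1})\cap[0,T]$, for $0\le k\le n$. So $(Y^\ell)^\pm_k\to G^\pm_k$ for $1\le k\le n$, and dominated convergence yields \eqref{eq:reach}.

\medskip\noindent\emph{Step 2: the features determine the record.}
Polynomials are dense in $C[0,T]$, so the moments \eqref{eq:moments} determine the signed measures $dw^r_j$. Together with $o_0$ they determine $w^r$. The $l$-th observation of coordinate $j$ takes place when $w^r_{d+j}$ first reaches $l$, and its value is that of $w^r_j$ at this time. As no mask is zero, this recovers $r$.

\medskip\noindent\emph{Step 3: test functions are dense.}
We argue for each output coordinate separately. For a finite Borel measure on a metric space, the bounded continuous functions are dense in $L^2$. So let $G:\cE\to\R$ be bounded and continuous, and choose compact sets $\cE_\ell\uparrow\cE$. The real test functions form an algebra of continuous functions that contains the constants. It contains the arctangent of $t$ and of each feature, so it separates points by Step~2. By the Stone--Weierstrass theorem there are test functions $G_\ell$ with $|G_\ell-G|\le1/\ell$ on $\cE_\ell$. Let $\chi\in C_b^1(\R)$ be the identity on the range of $G$. Then the $\chi\circ G_\ell$ are uniformly bounded test functions that converge to $G$ pointwise, hence in $L^2(\mu)$.
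\end{proof}

Next we identify $\hX$ at the observation times. We use the disintegration theorem \citep[Theorem~8.5]{Kallenberg}: a random element $X$ of a Polish space has a regular conditional law $Q$ given any random element $V$, and $\E[h(X,V)\mid V]=\int h(x,V)\,Q(V,dx)$ whenever $h$ is measurable and $h(X,V)$ is integrable.

\begin{lemma}\label{lem:hatX}
There is a Borel function $F:\cE\to\R^d$, c\`adl\`ag in $t$, such that $\hX_t:=F(t,R(t))$ is a version of $\E[X_t\mid\A_t]$. For $k\ge1$, on $\{n\ge k\}$,
\begin{equation}\label{eq:hatX}
\hX_{t_k}=\E[X_{t_k}\mid\A_{t_k}],\qquad \hX_{t_k-}=\E[X_{t_k-}\mid\A_{t_k-}].
\end{equation}
\end{lemma}

\begin{proof}
For $r$ of length $k$, let $Q(r,\cdot)$ be the conditional law of $X$ on the Skorokhod space given $R_k=r$. By \ref{a:int}, after a change on a null set, $\sup_t|x_t|$ is integrable under every $Q(r,\cdot)$. Put $F(t,r):=\int x_t\,Q(r,dx)$. This function is Borel, and by dominated convergence it is c\`adl\`ag in $t$ with $F(t-,r)=\int x_{t-}\,Q(r,dx)$.

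For $k\ge0$, on $\{n\ge k\}$, the measure $Q(R_k,\cdot)$ is the conditional law of $X$ given $R_k$, and by \ref{a:time} also given $(R_k,t_{k+1})$. Since $\hX_{t_k}=F(t_k,R_k)$ and $\hX_{t_k-}=F(t_k-,R_{k-1})$, disintegration gives \eqref{eq:hatX}. For bounded Borel $h$ it also gives
\[
\E\big[X_t\,h(R_k)\1_{\{t_k\le t<t_{k+1}\}}\big]=\E\big[F(t,R_k)\,h(R_k)\1_{\{t_k\le t<t_{k+1}\}}\big].
\]
Summing over $k$ shows that $F(t,R(t))=\E[X_t\mid\A_t]$.
\end{proof}

The last ingredient bounds the loss from both sides.

\begin{lemma}\label{lem:loss}
We have $\|\hX^-\|\le\|O\|<\infty$. Put $\Psi^\star:=\|M\odot(O-\hX^-)\|^2$ and $c_k:=\eta_k\P(n\ge k)^2/\E[n]$. Then, for $Z\in\D$ and $1\le k\le K$,
\begin{equation}\label{eq:sandwich}
\Psi^\star+c_k\,d_k(Z,\hX)^2\;\le\;\Psi(Z)\;\le\;\Big(\sqrt{\Psi^\star}+\|Z^--\hX^-\|+\kappa\,\|M\odot(O-Z^+)\|\Big)^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \ref{a:int} and \ref{a:noise}, $\|O\|^2\le2\E[\sup_t|X_t|^2]+2\E[|\epsilon_0|^2]<\infty$. Let $\cG_k:=\A_{t_k-}\vee\sigma(n,M_k)$. The only noise terms entering $\cG_k$ are $\epsilon_0,\dots,\epsilon_{k-1}$, so $\E[\epsilon_k\mid\cG_k]=0$ by \ref{a:noise}. Using \ref{a:jump}, \ref{a:mask} and \eqref{eq:hatX} in turn, we get on $\{n\ge k\}$
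\begin{equation}\label{eq:regression}
\E[O_k\mid\cG_k]=\E[X_{t_k-}\mid\cG_k]=\E[X_{t_k-}\mid\A_{t_k-}]=\hX_{t_k-}.
\end{equation}
As $n$ is $\cG_k$-measurable, Jensen's inequality gives $\|\hX^-\|\le\|O\|$. The upper bound in \eqref{eq:sandwich} is the triangle inequality for $\|\cdot\|$.

For the lower bound, let $D:=\hX^--Z^-$. By adaptedness, $Z_q=\zeta_q(R(q))$ with Borel functions $\zeta_q$. On $\{n\ge k\}$, $Z_{t_k-}$ is the limit of $\zeta_q(R_{k-1})$ along rationals $q\uparrow t_k$. The same applies to $\hX$, so $D_k$ is $\A_{t_k-}$-measurable there. Thus $n$, $M_k$ and $D_k$ are $\cG_k$-measurable, and by \eqref{eq:regression} the cross term vanishes in
\begin{equation}\label{eq:pythagoras}
\Psi(Z)\ge\|M\odot(O-Z^-)\|^2=\Psi^\star+\|M\odot D\|^2 .
\end{equation}
(If $\|M\odot D\|=\infty$, both sides of the equality are infinite.) Finally, we keep only the $k$-th summand, condition on $n$ and $\A_{t_k-}$ to use \ref{a:pos}, and apply the Cauchy--Schwarz inequality:
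\[
\|M\odot D\|^2\ge\eta_k\,\E\Big[\tfrac1n\1_{\{n\ge k\}}|D_k|^2\Big]\ge\frac{\eta_k}{\E[n]}\,\E\big[\1_{\{n\ge k\}}|D_k|\big]^2=c_k\,d_k(Z,\hX)^2. \qedhere
\]
\end{proof}

We now prove the theorem, beginning with a fixed model size. Here we use Mourier's strong law \citep[Corollary~7.10]{LT}: the averages of i.i.d.\ random elements of a separable Banach space with integrable norm converge almost surely in norm to their mean.

\begin{proof}[Proof of Theorem~\ref{thm} -- Part 1: existence of minimisers and (c)]
Fix $m$, an architecture in $\Theta_m$ and an outcome. By \eqref{eq:bound}, the network inputs stay in a compact set that does not depend on $\theta$. The networks are jointly continuous in parameter and input, with a common Lipschitz constant $\lambda$ in the input. For two parameters, Gr\"onwall's inequality gives
\[
|H_t-H'_t|\le e^{\lambda T}\big(|H_{t_k}-H'_{t_k}|+T\sup|f-f'|\big),\qquad t_k\le t<t_{k+1},
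\]
with the supremum over that compact set. By induction over $k\le n$, all $H_{t_k-}$ and $H_{t_k}$ are continuous in $\theta$, and hence so is $L(Y^\theta)$. By \eqref{eq:bound} again, $|Y^\theta_t|\le C_m$ on $\Theta_m$ for a deterministic constant $C_m$, so
\[
\E\Big[\sup_{\theta\in\Theta_m}L(Y^\theta)\Big]\le4(\|O\|+C_m)^2<\infty .
\]
Thus $\theta\mapsto L(Y^\theta)$ is an integrable random element of the separable Banach space $C(\Theta_m)$. Its mean $\Phi$ and the averages $\hat\Phi_N$ are continuous, so they attain their minima. By the strong law,
\[
\Delta_{m,N}:=\sup_{\Theta_m}|\hat\Phi_N-\Phi|\xrightarrow{N\to\infty}0\quad\text{a.s.}
\]
The rest of (c) follows because the minimising properties imply
\begin{equation}\label{eq:erm}
|\hat\Phi_N(\theta_{m,N})-\Phi(\theta_m)|\le\Delta_{m,N},\qquad 0\le\Phi(\theta_{m,N})-\Phi(\theta_m)\le2\Delta_{m,N}
\end{equation}
for every $N$.
\end{proof}

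\begin{proof}[Proof of Theorem~\ref{thm} -- Part 2: (a), (b) and (d)]
If $\epsilon\equiv0$, then $M_k$ and $M_k\odot X_{t_k}$ are $\A_{t_k}$-measurable, and \eqref{eq:hatX} gives $M\odot(O-\hX^+)=0$. So in both cases of the theorem, \eqref{eq:sandwich} with $Z=\hX$ shows that $\Psi(\hX)=\Psi^\star$. The lower bound in \eqref{eq:sandwich} now proves (a).

For a record $r$ of length $k$, with last time $s_k$ and last value $o_k$, define
\[
G(t,r):=\begin{cases}F(t-,r),& t>s_k,\\ o_k,& t\le s_k.\end{cases}
\]
Then $G$ is Borel, and $G^-=\hX^-$ and $G^+=M\odot O$ have finite norm. Since $\|M\odot(O-Z^+)\|\le\|G^+-Z^+\|$, Proposition~\ref{prop:dense} and \eqref{eq:sandwich} give $\inf_\Theta\Phi=\Psi^\star$. As $\Theta_m\uparrow\Theta$, we obtain $\Phi(\theta_m)\downarrow\Psi^\star$.

By Part~1 we can choose $N_1<N_2<\dots$ with $\P(\Delta_{m,N_m}>1/m)\le2^{-m}$. The Borel--Cantelli lemma and \eqref{eq:erm} then give $\Phi(\theta_{m,N_m})\to\Psi^\star$ almost surely. For both sequences of parameters, the lower bound in \eqref{eq:sandwich} turns convergence of the loss into convergence in every $d_k$. This proves (b) and (d).
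\end{proof}

\subsection{An Example Satisfying Only the Weaker Assumptions}

\begin{example}[Brownian Motion with a Rough Trend]
Let $X_t=W_t+b(t)$, where $W$ is a Brownian motion and $b$ is deterministic, continuous and nowhere differentiable. Suppose that $X$ is fully observed at times independent of $W$, with $\E[n]<\infty$ and noise as in \ref{a:noise}. Then Assumption~\ref{ass} holds. Between observations $\hX-b$ is constant, so $\hX$ is nowhere differentiable and in particular not absolutely continuous there. The regularity assumptions of \citet{AHKT}, \citet{HKST} and \citet{KLT} all fail, while Theorem~\ref{thm} applies.
\end{example}

\section{Practical Implications of the Proof}\label{sec:implications}

First, training does not have to be exact. If $\Phi(\theta)\le\inf_\Theta\Phi+\varepsilon$, then \eqref{eq:sandwich} gives
\[
d_k(Y^\theta,\hX)\le\frac{1}{\P(n\ge k)}\sqrt{\frac{\E[n]\,\varepsilon}{\eta_k}},
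\]
which is the estimate of \citet[Section~5.3]{AHKT} with an explicit constant.

Second, the proof shows where the original loss goes wrong under noise. The condition $\epsilon\equiv0$ for $\kappa=1$ was used only to obtain $\Psi(\hX)=\Psi^\star$. Without it, (b)--(d) remain true with $\Psi^\star$ in place of $\Psi(\hX)$, so the trained model still converges to $\hX$ in every $d_k$. However, for $\kappa=1$ the identity in \eqref{eq:pythagoras} yields $\Psi(Z)\ge\Psi^\star+\|M\odot(O-Z^+)\|^2$. In the limit the model therefore jumps onto the noisy measurements. This is the bias described by \citet{AHKT}. The distances $d_k$ do not detect it, because they only involve left limits.

\section{Conclusion}

We proved the convergence theorem for the PD-NJ-ODE with noisy and dependent observations from a density statement, a two-sided bound on the loss and the law of large numbers. The networks only ever have to approximate bounded smooth functions. This removes the error analysis of the earlier proofs, together with their regularity assumptions on the conditional expectation.

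\end{document}
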